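# Stable Online Degree Projections for Continual Release of Graph Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistics of a growing network can be released with node differential privacy by perturbing their difference sequence, provided all degrees are promised to stay below a bound $D$. Song et al., who introduced this method, showed that enforcing the promise with the standard greedy projection makes the sensitivity grow linearly in the number of releases $T$. We ask how much of this loss is unavoidable, and find that the answer depends on how the network arrives.

If nodes arrive together with their edges, there is a deterministic online projection whose output changes by at most $30D$ edges when a node is removed, on every input. The promise can then be dropped at a constant factor in error, which gives optimal error for subgraph counts under pure differential privacy. If edges may also appear between existing nodes, the best achievable bound for $n\ge (D+1)^2$ nodes is $\Theta(D\min\{T,\log n\})$ edges in expectation. The lower bound holds for every online extension of the edge count, whether or not it comes from a projection.

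## I. Introduction

Networks of personal contacts grow over time, and those who study them need regular reports that do not expose any participant. Song, Little, Mehta, Vinterbo and Chaudhuri [1] considered this problem for disease transmission networks. Each new patient is linked on arrival to earlier patients, and a statistic is published every year. They showed that if no degree ever exceeds $D$, then the year-to-year differences of many statistics have sensitivity independent of the number of releases $T$.

The difficulty is that a single patient with many contacts voids this privacy guarantee. For a static graph, the usual remedy is to project onto a bounded degree subgraph. For a graph sequence, the greedy projection of [5] gives a difference sequence whose sensitivity is linear in $T$ [1, Lemma IV.2]. That lemma concerns one projection. What is the smallest sensitivity that *any* online projection can achieve?

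A second question is tied to the first. In [1], an edge appears only when its later endpoint does. Subsequent work [10], [11] lets edges appear at any time. Does the original model make the degree bound cheaper to enforce?

In this work, we answer both questions up to constant factors. Call the number of output edges that one node can change the *stability* of a projection.

- Under node arrivals, the optimal stability is $\Theta(D)$. The sensitivity bounds of [1] for undirected degree statistics, edges, triangles and stars therefore hold without any promise, up to constant factors. For subgraph counts, the resulting error is optimal among all private algorithms.
- Under edge arrivals, the optimal stability is $\Theta(D\min\{T,\log n\})$. Thus linear growth in $T$ affects every projection up to $T\approx\log n$, and can be stopped there.

Both projections enforce the bound $D$ exactly and keep working after the input exceeds it.

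### A. Related Work

For static graphs, node privacy is usually obtained from projections or Lipschitz extensions [3]–[6]. Any algorithm that is purely private on a subset of inputs can be extended to all inputs [7], but that construction needs the whole input in advance.

For graph sequences, Fichtenberger, Henzinger and Ost [10] combined difference sequences with the binary mechanism [8], [9], still under a degree promise. Jain, Smith and Wagaman [11] were the first to remove the promise. Their projection has stability $D+\ell$ on inputs with at most $\ell$ nodes of degree above $D$, and a private test halts the release before this condition fails. The result is $(\epsilon,\delta)$-privacy, with $D$ replaced by $D+O(\log(T/\delta)/\epsilon)$ in the error. They remark that they do not know of an online projection with low node-to-node stability on all inputs.

Aden-Ali, Sealfon, Smith, Steinke and Ullman [12] give a randomized projection, adaptable to sequences, whose output *distribution* away from the removed node changes by $(\epsilon,\delta)$. Its degree cap is $(1+o(1))D+\mathrm{polylog}(n)/\epsilon^2$.

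Both [11] and [12] need $\delta>0$, and neither guarantee bounds the sensitivity of a difference sequence on all inputs. Under node arrivals, we eliminate $\delta$ and the additive terms. Under edge arrivals, we replace them by a factor $\log n$, so those methods remain more accurate when $D$ is large and $\delta>0$ is acceptable. Our sensitivity lower bound does not limit them.

We borrow several ideas. The trimming step is the projection of [3], adapted to streams in [11]. The exchange argument for Algorithm 1 is a form of the alternating path argument of [5]. Entropy as a potential for pairwise averaging is familiar from the cut-matching game [15]. The repeated midpoints in our lower bound resemble the diamond graph construction of [14].

## II. Preliminaries

### A. Graphs and Graph Sequences

Graphs are simple and undirected. Nodes have identifiers in a public set $[n]$, and $1\le D<n$ is an integer. Logarithms are to base 2, and $x_+=\max\{x,0\}$.

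In a *graph sequence* $\mathcal G=(G_1,\dots,G_T)$, every node and edge has a time stamp in $[T]$, and no edge precedes its endpoints. The graph $G_t$ consists of everything stamped at most $t$. We distinguish two models.

- Under **node arrivals**, the stamp of each edge is the larger of the stamps of its endpoints [1].
- Under **edge arrivals**, there is no further restriction [11].

A graph or sequence is *$D$-bounded* if all its degrees are at most $D$. An edge stamped $t$ is *light* if both endpoints have degree at most $D$ in $G_t$. Edges are ordered by stamp, with ties broken by identifiers.

### B. Differential Privacy

Let $\mathcal G-z$ denote $\mathcal G$ without the node $z$ and its edges. We call these two sequences *neighbors*. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-node private [2] if
$$\Pr[\mathcal A(\mathcal G)\in O]\le e^\epsilon\Pr[\mathcal A(\mathcal G')\in O]+\delta$$
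for all neighbors $\mathcal G,\mathcal G'$ in the model and all events $O$. When $\delta=0$ we say $\epsilon$-node private. As in [1], [11], the input is fixed in advance and revealed online.

The binary mechanism [8], [9] reads vectors $\Delta_1,\dots,\Delta_T\in\mathbb R^d$, where $T\ge2$, and releases their partial sums online. With parameters $s$ and $\epsilon_0$, its output probabilities on inputs at total $L_1$ distance at most $s$ agree within a factor $e^{\epsilon_0}$. Its expected maximum error over times and coordinates is $O(s\log T\log(dT)/\epsilon_0)$.

### C. Projections and Extensions

**Definition II.1.** An *online projection* $\Pi$ is a possibly randomized algorithm that decides, from $G_1,\dots,G_t$, which edges stamped $t$ to keep. Its output must be $D$-bounded, and it must keep every edge of a $D$-bounded input. It has *stability* $\kappa$ if its outputs on any two neighbors can be coupled to differ in at most $\kappa$ edges in expectation.

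**Definition II.2.** An *online extension* of a graph function $f$ is a sequence of functions $F_t(G_1,\dots,G_t)$ such that $F_t=f(G_t)$ whenever $G_t$ is $D$-bounded. Its *difference sequence* is $\Delta_t=F_t-F_{t-1}$, with $F_0=0$. Its *sensitivity* is
$$\max_{\mathcal G,z}\ \sum_{t=1}^T\|\Delta_t(\mathcal G)-\Delta_t(\mathcal G-z)\|_1,$$
where $\mathcal G$ ranges over all sequences in the model.

### D. Graph Functions

We consider the undirected statistics of [1]:

- the number of nodes of degree at least $\tau\ge1$;
- the histogram of positive degrees;
- the number $S(G)$ of copies, not necessarily induced, of a connected pattern $S$ with $h\ge2$ nodes.

All of these ignore isolated nodes. For such a function $f$, let $s_f$ be the largest $L_1$ change in the difference sequence of $f$ caused by deleting one edge from a $D$-bounded sequence.

## III. Main Algorithms

Throughout, let
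$$k=\min\{T-1,\ \lfloor\log(n/(D+1))\rfloor\}.$$

**Theorem III.1.** *Let $\kappa^*$ be the optimal stability of an online projection.*

1. *Under node arrivals, $D\le\kappa^*\le30D$. The upper bound is achieved deterministically.*
2. *Under edge arrivals, $Dk/4\le\kappa^*\le\min\{30DT,\ (9D+6)\log(2n)\}$. In particular, $\kappa^*=\Theta(D\min\{T,\log n\})$ when $T\ge2$ and $n\ge(D+1)^2$.*

All proofs are in the appendices.

**Baseline Approaches.** The greedy projection keeps an edge if both endpoints have fewer than $D$ kept edges. Take $D=1$ and a path that grows by one node per step. Removing the first node reverses every later decision, so a small disturbance travels indefinitely.

A second rule, which we call TRIM [3], keeps an edge if it is among the first $D$ *input* edges at both endpoints. Disturbances no longer travel. However, a hub can displace an edge at each of its neighbors, so the initial disturbance is unbounded.

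**Our Approach.** We give each node a bounded capacity, which limits the initial disturbance. We then let edges consume capacity even when they are not kept. A disturbance may still travel far through the capacities, but it seldom reaches the output.

Each algorithm assigns a weight $y_e\in[0,1]$ to every arriving edge. Absent edges have weight 0. We keep each edge independently with probability $y_e$ and apply TRIM to the result.

**Lemma III.2.** *Suppose the weights are computed online, light edges get weight 1, and $\|y(\mathcal G)-y(\mathcal G-z)\|_1\le\lambda$ for all $\mathcal G,z$. Then this procedure is an online projection with stability $3\lambda$, and it keeps every light edge.*

### A. Node Arrivals

Order the nodes by stamp and then by identifier. The later endpoint of an edge is its *owner*. A *visit* is a nonempty set consisting of all edges with a given owner and stamp. Each node has at most one visit under node arrivals, and at most $T$ under edge arrivals.

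> **Algorithm 1**
>
> Give every node $D$ tickets. Process the visits in order of stamp and then owner. For a visit with owner $v$:
>
> 1. Let $A$ list, by identifier, the other endpoints of the visit's edges that still have a ticket.
> 2. Take one ticket from each of the first $\min\{|A|,2D\}$ members of $A$.
> 3. Give weight 1 to the edges from $v$ to the first $\min\{|A|,(2D-|A|)_+\}$ members of $A$. Give weight 0 to the rest of the visit.

A visit with a long list can pass a discrepancy in tickets to another node, but it keeps no edges. A visit with a short list keeps edges, but it absorbs the discrepancy. Hence each discrepancy affects the output at most once.

**Lemma III.3.** *Algorithm 1 gives weight 1 to light edges. If $z$ has $r$ visits, then $\|y(\mathcal G)-y(\mathcal G-z)\|_1\le(3+7r)D$.*

### B. Edge Arrivals

When a node's edges arrive one at a time, we cannot tell early on whether its list will be long. We use fractional loads instead, together with the concave function
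$$\psi(x)=x+\min\{x,D\},\qquad x\in\mathbb R.$$

> **Algorithm 2**
>
> Give every node load $L_v=0$. For each edge $e=uv$, in order:
>
> 1. Set $y_e=\min\{1,\ (D-L_u)_+,\ (D-L_v)_+\}$.
> 2. Let $x$ be the unique real solution of $\psi(L_u+x)+\psi(L_v+x)=4D+2$, and set $w_e=\min\{1,x_+\}$.
> 3. Add $w_e$ to both $L_u$ and $L_v$.

The constraint in step 2 involves a sum, so an edge *shares* a disturbance between its endpoints. The entropy of the disturbance therefore never falls. The bend in $\psi$ forces this entropy to rise whenever the disturbance reaches the output, and it can rise by only $\log(2n)$ in total.

**Lemma III.4.** *Algorithm 2 gives weight 1 to light edges, and $\|y(\mathcal G)-y(\mathcal G-z)\|_1\le(3D+2)\log(2n)$ for all $\mathcal G,z$.*

### C. A Matching Lower Bound

Let $K_b$ denote the complete graph on $b$ nodes.

**Lemma III.5.** *Let $f$ be invariant under isomorphism and additive over disjoint unions. Put $b=\lceil D/2\rceil$ and $g=\|f(K_{2b})-2f(K_b)\|_1$. Under edge arrivals, every online extension of $f$ has sensitivity at least $kg/(2b)$.*

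The extension may use identifiers, global information and unlimited computation. The lemma also applies to the expected edge count of a projection whose output degrees may exceed $D$. Relaxing the cap therefore does not help.

### D. Private Release

**Theorem III.6.** *Let $\Pi$ be obtained from Algorithm 1 or 2 through Lemma III.2, with $\kappa=3\lambda$. Let $f$ take values in $\mathbb R^d$ on $D$-bounded graphs and ignore isolated nodes.*

1. *The functions $F_t=\mathbb E\,f(\Pi(\mathcal G)_t)$ form an online extension of $f$ with sensitivity at most $\kappa s_f$.*
2. *For $0<\epsilon\le1$, sample $\Pi(\mathcal G)$ once and feed the difference sequence of $f(\Pi(\mathcal G))$ to the binary mechanism, with $s=s_f$ and $\epsilon_0=\epsilon/(2\kappa)$. This algorithm is $\epsilon$-node private on all sequences in the model. Its expected maximum error relative to $f(\Pi(\mathcal G))$ is $O(\kappa s_f\log T\log(dT)/\epsilon)$.*

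The projection introduces no bias while $G_t$ is $D$-bounded. After that, it discards only edges that are not light.

## IV. Functions of Degree Distributions

Table I summarizes the sensitivities obtained in this section and the next. Bounds on $s_f$ of this kind appear in [10], and we prove them for completeness.

**Table I.** Upper bounds on the sensitivity of the difference sequence, with $\ell=\min\{T,\log n\}$.

| Statistic | With the promise [1] | No promise, node arrivals | No promise, edge arrivals |
|---|---|---|---|
| High-degree nodes | $2D+1$ | $120D$ | $O(D\ell)$ |
| Degree histogram | $4D^2+2D+1$ | $240D^2$ | $O(D^2\ell)$ |
| Edges | $D$ | $30D$ | $O(D\ell)$ |
| Triangles | $\binom D2$ | $60\binom D2$ | $O(D^2\ell)$ |
| $j$-stars, $j\ge2$ | $D\binom{D-1}{j-1}+\binom Dj$ | $60D\binom{D-1}{j-1}$ | $O(D^j\ell)$ |

**Lemma IV.1.** *For the number of high-degree nodes, $s_f\le4$. For the degree histogram, $s_f\le8D$.*

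**Lemma IV.2.** *Under edge arrivals, every online extension of the degree histogram has sensitivity at least $k$. The same holds for the number of high-degree nodes when $\lceil D/2\rceil\le\tau<2\lceil D/2\rceil$.*

For these statistics, the factor $\ell$ is therefore tight when $D$ is constant. We do not claim that their dependence on $D$ and $\ell$ is jointly optimal.

## V. Functions of Subgraph Counts

For subgraph counts, our bounds are jointly tight. Hidden constants in this section depend only on the pattern $S$.

**Lemma V.1.** *For edges, triangles and $j$-stars, $s_f$ is at most $1$, $D-1$ and $2\binom{D-1}{j-1}$, respectively. For any connected $S$ with $h\ge2$ nodes, $s_f\le2|E(S)|D^{h-2}$.*

**Theorem V.2.** *Let $2\le h\le D$, $T\ge2$ and $n\ge(D+1)^2$. The optimal sensitivity of an online extension of $S(\cdot)$ is $\Theta(D^{h-1})$ under node arrivals and $\Theta(D^{h-1}\min\{T,\log n\})$ under edge arrivals.*

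Under node arrivals, we can also determine the optimal error. We use the following case of a theorem of Harrison and Leeman [13, Theorem 1], who credit concurrent work of Bairaktari, Dahl and Larsen for $\delta=0$. If $\epsilon\le1$, $\delta\le1/T$ and $T\epsilon$ exceeds an absolute constant, then every $(\epsilon,\delta)$-private algorithm for the partial sums of $T$ bits has expected maximum error $\Omega(\log^2(T\epsilon)/\epsilon)$ on some input.

**Theorem V.3.** *Let $2\le h\le D$, let $T$ be sufficiently large, and suppose $n\ge(D+1)T$, $T^{-1/2}\le\epsilon\le1$ and $0\le\delta\le1/T$. Among online algorithms that are $(\epsilon,\delta)$-node private on all node-arrival sequences, the optimal worst-case expected maximum error for $S(\cdot)$ on $D$-bounded inputs is*
$$\Theta\!\left(\frac{D^{h-1}\log^2T}{\epsilon}\right).$$
*It is attained with $\delta=0$.*

## VI. Conclusion

The instability found in [1] can be avoided entirely in that paper's arrival model, where enforcing the degree bound costs a constant factor. When edges may join existing nodes, the cost in sensitivity is a factor $\Theta(\min\{T,\log n\})$.

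Our $O(D\log n)$ projection has deterministic weights but rounds them randomly. We do not know whether a deterministic projection can match it. We have also not optimized the constants or evaluated the algorithms on data.

## Appendix A. Proofs of Section III

**Proof of Lemma III.2.** The procedure is online, and TRIM makes the output $D$-bounded. A light edge is always sampled. It is among the first $D$ sampled edges at both endpoints, so it is kept. In a $D$-bounded input, every edge is light.

Inserting one edge into the input of TRIM changes at most three output edges: the new edge, and one edge pushed out of the first $D$ at each endpoint. Couple the two samples by drawing one uniform $U_e\in[0,1)$ per edge and keeping $e$ when $U_e<y_e$. The samples differ in at most $\lambda$ edges in expectation, so the outputs differ in at most $3\lambda$. ∎

**Proof of Lemma III.3.** Let $uv$ be light, with owner $v$. Before this visit, $u$ has paid at most $D-1$ tickets, so $u\in A$. Also $|A|\le D$, so every member of $A$ receives an edge of weight 1.

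*Claim.* If two runs process the same visits, starting from ticket vectors at $L_1$ distance $p$, then their weights differ on at most $3p$ edges.

By the triangle inequality, it suffices to treat $p=1$. Suppose the second run has one extra ticket, at $u$. A visit with the same list in both runs assigns the same weights and preserves this discrepancy. Otherwise, $u$ has no ticket in the first run and one in the second, and the lists are $A$ and $A\cup\{u\}$. There are two cases.

*Case 1: $|A|\ge2D$.* Both runs assign only zero weights. If $u$ is not among the first $2D$ members of $A\cup\{u\}$, the same nodes pay in both runs. Otherwise, the second run charges $u$ in place of the $2D$-th member $u'$ of $A$, and its extra ticket is now at $u'$. Either way, the discrepancy is still one ticket.

*Case 2: $|A|<2D$.* Every member of each list pays. The ticket vectors become equal, so the runs agree on all later visits. If $|A|<D$, the weights differ only on the edge to $u$. If $|A|\ge D$, put $j=2D-|A|\ge1$. The first run selects the first $j$ members of $A$. The second selects either the first $j-1$ members of $A$, or the first $j-2$ together with $u$. At most three weights differ.

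Case 2 occurs at most once, which proves the claim.

We now transform the run on $\mathcal G$ into the run on $\mathcal G-z$. First, start $z$ with no tickets. This changes at most $3D$ weights, and $z$ then appears in no list.

Next, delete the $r$ visits owned by $z$, one at a time. Such a visit gives weight 1 to at most $D$ edges and takes at most $2D$ tickets. By the claim, deleting it changes at most $D+6D$ weights. The final run has the weights of $\mathcal G-z$, and the total change is at most $(3+7r)D$. ∎

**Proof of Lemma III.4.** Each edge adds at most 1 to a load. Just before a light edge, both loads are therefore at most $D-1$, and its weight is 1.

If $L<D$, then $\psi(L+1)<2D+1$. Consequently,
$$y_e>0\quad\Longrightarrow\quad w_e=1.\tag{1}$$

*Step 1: Interpolation.* Run the algorithm on $\mathcal G$, but start $z$ with load $\theta\in[0,3D+2]$. At $\theta=0$ we obtain $y(\mathcal G)$. At $\theta=3D+2$ we have $\psi(L_z)=4D+2$, so every edge at $z$ has $w_e=y_e=0$. We then obtain $y(\mathcal G-z)$.

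The function $\psi$ is strictly increasing and piecewise linear. Each step is therefore a continuous piecewise linear function of the loads, with finitely many pieces. Hence every computed quantity is a continuous piecewise linear function of $\theta$.

After removing finitely many points, the range of $\theta$ splits into open intervals on each of which:

- every $y_e$, every $w_e$ and every intermediate load is affine in $\theta$;
- each intermediate load is either always below $D$ or always at least $D$.

Fix one such interval, and write a dot for the derivative in $\theta$. It suffices to prove
$$\sum_e|\dot y_e|\le\log(2n),\tag{2}$$
since the lemma then follows by integrating over $\theta$.

*Step 2: A dominating distribution.* At each stage of the run, let $\pi_v=1$ if $L_v<D$, and let $\pi_v=2$ otherwise. The derivative of $\psi(L_v)$ is then $2\dot L_v/\pi_v$. Loads never decrease during the run, so neither does $\pi_v$.

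We maintain a probability vector $q$ on $[n]$ such that $|\dot L_v|\le q_v$ for all $v$. Initially $q$ is the point mass at $z$. Consider an edge $e=uv$, and use primes for values after it is processed.

If $w_e$ is constant on the interval, no derivative changes, and we set $q'=q$.

Otherwise $0<w_e<1$ throughout the interval, so $\psi(L'_u)+\psi(L'_v)=4D+2$. Both loads also increase by the same amount. Differentiating these two facts gives
$$\frac{\dot L'_u}{\pi'_u}+\frac{\dot L'_v}{\pi'_v}=0,\qquad \dot L'_u-\dot L'_v=\dot L_u-\dot L_v.$$
Solving,
$$\dot L'_u=\frac{\pi'_u}{\pi'_u+\pi'_v}(\dot L_u-\dot L_v),\qquad \dot L'_v=-\frac{\pi'_v}{\pi'_u+\pi'_v}(\dot L_u-\dot L_v).$$
We obtain $q'$ by dividing the mass $q_u+q_v$ between $u$ and $v$ in the ratio $\pi'_u:\pi'_v$. Since $|\dot L_u-\dot L_v|\le q_u+q_v$, the domination is preserved.

*Step 3: Entropy.* Define
$$H=\sum_{v:\,q_v>0}q_v\log\frac{\pi_v}{q_v}.$$
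Initially $H=\log\pi_z\ge0$. By Jensen's inequality, $H\le\log\sum_v\pi_v\le\log(2n)$ at every stage.

For each edge, first update $\pi$ and then update $q$. The first update raises $H$ by $q_v$ for each endpoint $v$ whose $\pi_v$ changes from 1 to 2. The second cannot lower $H$. Indeed, for fixed $q_u+q_v$, Jensen's inequality shows that the two terms have the largest sum when the mass is proportional to $\pi'$.

Now suppose $\dot y_e\ne0$. Then $0<y_e<1$ throughout the interval, so $y_e=\min\{D-L_u,D-L_v\}$. As $y_e$ is affine, it coincides with one of these two functions, say $D-L_v$. Thus $D-1<L_v<D$.

By (1), $L'_v=L_v+1>D$, so $\pi_v$ changes from 1 to 2 at this edge. It follows that
$$H'-H\ \ge\ q_v\ \ge\ |\dot L_v|\ =\ |\dot y_e|.$$
The inequality $H'-H\ge|\dot y_e|$ also holds when $\dot y_e=0$. Summing over all edges proves (2). ∎

**Proof of Lemma III.5.** Since $2b\le D+1$, we can fix $2^{k+1}$ disjoint *blocks* of $b$ identifiers each. In every sequence below, the node set is a union of blocks, and each block arrives as a clique at time 1. Edges between blocks are called *cross edges*.

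Let $\Delta$ be the difference sequence of the given extension, and define
$$d_j(\mathcal P,\mathcal Q)=\sum_{t>T-j}\|\Delta_t(\mathcal P)-\Delta_t(\mathcal Q)\|_1.$$
For $j=0,\dots,k$, we construct sequences $\mathcal P,\mathcal Q$ with the following properties, where $m=2^{k-j}$.

1. Each has exactly $m$ blocks that the other lacks. Deleting these blocks leaves the same sequence.
2. All cross edges have stamps greater than $T-j$.
3. $d_j(\mathcal P,\mathcal Q)\ge jgm$.

For $j=0$, give half of the blocks to each sequence and use no cross edges.

Suppose the pair exists for some $j<k$. Then $m$ is even, and $t=T-j\ge2$. Let $C$ be the set of common blocks. Choose a set $X$ of $m/2$ blocks found only in $\mathcal P$, and a set $Y$ of $m/2$ blocks found only in $\mathcal Q$.

Define a sequence $\mathcal M$ on $C\cup X\cup Y$ that agrees with $\mathcal P$ on $C\cup X$ and with $\mathcal Q$ on $C\cup Y$. This is consistent by property 1. For the edges between $X$ and $Y$, pair up their blocks and join each pair completely at time $t$.

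Both $(\mathcal P,\mathcal M)$ and $(\mathcal M,\mathcal Q)$ satisfy properties 1 and 2 for $j+1$.

Through time $t$, all three sequences are disjoint unions of cliques with at most $2b\le D+1$ nodes. They are $D$-bounded up to that time, so the extension is exact at times $t-1$ and $t$. Hence
$$\Delta_t(\mathcal P)=\Delta_t(\mathcal Q)=0,\qquad\|\Delta_t(\mathcal M)\|_1=gm/2.$$
Applying the triangle inequality at the later times gives
$$d_{j+1}(\mathcal P,\mathcal M)+d_{j+1}(\mathcal M,\mathcal Q)\ \ge\ d_j(\mathcal P,\mathcal Q)+gm\ \ge\ (j+1)gm.$$
One of the two pairs therefore has distance at least $(j+1)gm/2$, which is property 3 for $j+1$.

At $j=k$ we have $m=1$. The two sequences are connected by $b$ node deletions and $b$ node insertions, while their difference sequences are at distance at least $kg$. One of these $2b$ steps changes the difference sequence by at least $kg/(2b)$. ∎

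**Proof of Theorem III.1.** The upper bounds follow from Lemmas III.2–III.4, using $r\le1$ under node arrivals and $r\le T$ under edge arrivals. The weights of Algorithm 1 are 0 or 1, so its projection is deterministic.

For the first lower bound, take a star with $D$ leaves that arrives at time 1, and remove its center.

For the second, let $\Pi$ have stability $\kappa$, and let $F_t$ be the expected number of edges kept through time $t$. If $G_t$ is $D$-bounded, then $\Pi$ has kept all its edges, because the input might have no further arrivals. So $F$ is an online extension of the edge count, and its sensitivity is at most $\kappa$. For the edge count $g=b^2$, and Lemma III.5 gives $\kappa\ge kb/2\ge Dk/4$. ∎

**Proof of Theorem III.6.** Suppose two $D$-bounded subsequences of $\mathcal G$ differ in $p$ edges. We can pass between them by first deleting and then inserting edges, staying $D$-bounded throughout. Their difference sequences are therefore at distance at most $ps_f$.

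Taking expectations under the coupling of Lemma III.2 gives the sensitivity bound in part 1. The extension is exact when $G_t$ is $D$-bounded, because all its edges are then light.

For part 2, fix $\mathcal G$, a node $z$ and an output event. For any weight vector $y$ on the edges of $\mathcal G$, let $P(y)$ be the probability of the event after sampling, TRIM and the binary mechanism.

Fix all weights except $y_e$. Then $P(y)=(1-y_e)P_0+y_eP_1$, where $P_0$ and $P_1$ are the probabilities with $e$ excluded from and included in the sample. One sampled edge changes at most three trimmed edges, so $P_0$ and $P_1$ agree within a factor $e^{3\epsilon_0}$. Since $3\epsilon_0\le1$,
$$|P_1-P_0|\le(e^{3\epsilon_0}-1)\min\{P_0,P_1\}\le6\epsilon_0P(y).$$
Changing $y_e$ by $\eta$ thus multiplies $P$ by at most $e^{6\epsilon_0|\eta|}$.

Change the coordinates one at a time between $y(\mathcal G)$ and $y(\mathcal G-z)$, in either direction. The total factor is at most $e^{6\epsilon_0\lambda}=e^\epsilon$. The error bound is that of the binary mechanism. ∎

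## Appendix B. Proofs of Section IV

**Proof of Lemma IV.1.** Deleting an edge changes the degree histories of its two endpoints only.

For the high-degree count, a node contributes at most a single 1 to the difference sequence, at the time its degree first reaches $\tau$. Each endpoint's contribution changes by at most 2, for a total of 4.

For the histogram, a node's degree changes at most $D$ times, and each change contributes $L_1$ norm at most 2. Its contribution has norm at most $2D$ in either sequence, and so changes by at most $4D$. The total is at most $8D$. ∎

**Proof of Lemma IV.2.** With $b=\lceil D/2\rceil$, all $2b$ nodes of $K_{2b}$ have degree $2b-1$, while the nodes of $K_b$ have degree $b-1$. For both statistics this gives $g\ge2b$. Apply Lemma III.5. ∎

## Appendix C. Proofs of Section V

**Proof of Lemma V.1.** Each copy of $S$ contributes 1 to the difference sequence, at the stamp of its last edge. Deleting $e$ removes the copies containing $e$ and leaves the other contributions unchanged.

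An edge lies in at most $D-1$ triangles. It lies in at most $\binom{D-1}{j-1}$ $j$-stars centered at each endpoint.

For general $S$, there are $2|E(S)|$ ways to map an edge of $S$ onto $e$. Since $S$ is connected, its remaining $h-2$ nodes can be ordered so that each has a neighbor already mapped. Each then has at most $D$ possible images. ∎

**Proof of Theorem V.2.** The upper bounds follow from Theorem III.6 and Lemma V.1.

Under node arrivals, let $K_{D+1}$ arrive at time 1. Removing one node destroys at least $\binom D{h-1}=\Omega(D^{h-1})$ copies of $S$.

Under edge arrivals, split $K_{2b}$ into two halves of size $b=\lceil D/2\rceil$. Every set of $h$ nodes that meets both halves carries a copy of $S$. Using $\binom bh\le2^{-h}\binom{2b}h$ and $h\ge2$, we get
$$g\ \ge\ \binom{2b}h-2\binom bh\ \ge\ \frac12\binom{2b}h.$$
Therefore $g/(2b)\ge\frac1{2h}\binom{D-1}{h-1}=\Omega(D^{h-1})$. The assumptions on $T$ and $n$ give $k=\Omega(\min\{T,\log n\})$, and Lemma III.5 completes the proof. ∎

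**Proof of Theorem V.3.** The upper bound is Theorem III.6 with $\kappa=30D$, combined with Lemma V.1.

For the lower bound, encode bits $x_1,\dots,x_T$ as follows. At time $t$, a fresh copy of $K_D$ arrives. If $x_t=1$, one more node arrives with it and is joined to all $D$ of its nodes.

This is a $D$-bounded node-arrival sequence on at most $(D+1)T$ nodes. Changing one bit adds or removes one node. Moreover,
$$S(G_t)=t\,S(K_D)+c\sum_{i\le t}x_i,\qquad c=S(K_{D+1})-S(K_D)\ge\binom D{h-1}.$$
An $(\epsilon,\delta)$-node private algorithm with expected maximum error $\alpha$ thus yields an $(\epsilon,\delta)$-private algorithm for partial sums with error $\alpha/c$. By [13] and $T\epsilon\ge\sqrt T$, we conclude that $\alpha=\Omega(D^{h-1}\log^2T/\epsilon)$. ∎
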